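\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\dld}{\mbox{$\mathcal{DLFD}$}}
\newcommand{\id}{\mathit{Id}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\mf}{\models_{\mathrm{fin}}}
\newcommand{\dls}{\sqsubseteq}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\start}{\mathit{start}}
\newcommand{\acc}{\mathit{acc}}

\begin{document}
\pagestyle{plain}

\title{Undecidability of Finite Model Reasoning\\ in Concept-Free \dld}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  Finite implication for path functional dependencies (PFDs) is undecidable
  even without concept names, Boolean constructors and value restrictions.
  One fixed terminology suffices: it has two features $f$ and $g$, and
  consists of unary PFDs and the key $f,g\to\id$. For concept-free
  terminologies that contain only unary PFDs, the problem is EXPTIME-complete.
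\end{abstract}

This note proves that PFDs have an undecidable finite implication problem on
their own, with no description logic around them. Toman and Weddell
\cite{TW14} proved undecidability for the logic \dld. Their reduction uses
concept names, value restrictions, disjointness and disjunction, and builds a
new terminology for each tiling problem. Ours uses no concept other than
$\top$, two features, and a fixed terminology in which every PFD is unary
except for one binary key (Theorem~\ref{t:undec}). Both the binary key and the
second feature are needed, since the concept-free problem becomes decidable
when either is taken away (Theorem~\ref{t:dec} and Corollary~\ref{c:class}).
The reduction in \cite{TW14} needs only unary PFDs. We also show that this
property can be kept with two concept names and no Boolean constructors
(Corollary~\ref{c:horn}).

The concept-free setting is the one-class case of the data model for which
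Weddell developed PFDs \cite{W92}. Ito and Weddell \cite{IW94} showed that
unrestricted implication is decidable in that model and differs from finite
implication. To our knowledge, decidability of the latter has remained open.
Our result also contrasts with two EXPTIME upper bounds. One is for
unrestricted implication in all of \dld\ \cite{TW01,TW05}. The other, due to
Kourtis and Pratt-Hartmann \cite{KP17}, is for finite satisfiability in the
guarded two-variable fragment with counting, extended by unary and binary PFDs
whose right-hand side is $\id$.

\section{Preliminaries}\label{s:def}

\begin{definition}[Pure PFDs]
A \emph{path} is a word over a set $F$ of \emph{features}. The empty path is
$\id$, and $u.v$ is the concatenation of $u$ and $v$. An \emph{interpretation}
consists of a nonempty set $\Delta$ of objects and a total function
$\Delta\to\Delta$ for each feature. Paths act from left to right: $\id(d)=d$
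and $(u.v)(d)=v(u(d))$. Objects $d$ and $d'$ \emph{agree on} $u$ if
$u(d)=u(d')$.

A \emph{pure PFD} of \emph{arity} $k\ge1$ is an expression
$u_1,\ldots,u_k\to v$. It holds if any two objects that agree on all of
$u_1,\ldots,u_k$ also agree on $v$. A \emph{pure terminology} is a finite set
$\T$ of pure PFDs. We write $\T\mf\mathcal C$ if $\mathcal C$ holds in every
finite model of $\T$.
\end{definition}

In the syntax of \dld, a pure PFD is the inclusion dependency
$\top\dls\top:u_1,\ldots,u_k\to v$, where $\top$ denotes $\Delta$. Concept
names, which denote subsets of $\Delta$, occur only in Corollary~\ref{c:horn}.
There $A\dls\forall f.B$ says that $f$ maps $A$ into $B$, and
$A\dls A:u\to v$ says that $u\to v$ holds for pairs of objects in $A$.

We write $\theta_u$ for the equivalence relation of agreement on $u$, and
$\im u$ for the image of $u$. The following facts are used without comment.
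The PFD $u\to v$ holds iff $\theta_u\subseteq\theta_v$. In that case
$|\im v|\le|\im u|$, and $w.u\to w.v$ holds for every path $w$. Also,
$u\to u.v$ always holds, and $\im(u.v)=v(\im u)\subseteq\im v$.

\section{Undecidability}\label{s:undec}

We reduce from a word problem for finite groups. Let $\Gamma$ be a finite
alphabet and $R\subseteq\Gamma^*$ a finite set. Call $w\in\Gamma^*$
\emph{finitely trivial} if every monoid homomorphism from $\Gamma^*$ to a
finite group that sends all members of $R$ to the identity also sends $w$ to
the identity.

Slobodskoi \cite{Sl81} constructed a finitely presented group for which it is
undecidable whether a given word has trivial image in every finite quotient;
see \cite[Theorem~2.1]{BW15} for this formulation. Let $\Gamma$ consist of its
generators and their formal inverses, and let $R$ consist of its relators and
the words $xx^{-1}$ and $x^{-1}x$. For this fixed pair $G=(\Gamma,R)$, finite
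triviality is undecidable.

Pure PFDs cannot assert that an object belongs to a class, or that two paths
lead to the same object. The main task is therefore to obtain commuting
permutations from statements about agreement alone. We use the features
$a,b,c,p,q,z,m_0$, and two features $m_x,s_x$ for each $x\in\Gamma$. Below,
$x$ ranges over $\Gamma$ and $k$ over $\Gamma\cup\{0\}$. For
$w=x_1\cdots x_n$ we put $s_w=s_{x_1}.\cdots.s_{x_n}$.

A \emph{ladder} in an interpretation is a pair $(U,V)$ of sets of objects such
that $p$ is constant on $U$, $q$ is constant on $V$, and each $m_k$ is
injective on $U$ and on $V$ with $m_k(U)=m_k(V)$. A ladder has bijections
$\varphi_k:U\to V$, defined by $m_k(\varphi_k(d))=m_k(d)$, and hence
permutations
\[
  \psi_x=\varphi_0^{-1}\circ\varphi_x:\;U\to U .
\]
The terminology $\T_G$ is built in four steps. With each step we record its
effect on a finite model.

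\begin{enumerate}
\item Make ladders exist:
\begin{gather*}
  a.m_k\to a,\qquad m_k.a\to m_k,\qquad b.m_k\to b,\qquad m_k.b\to m_k,\\
  m_k\to z,\qquad a.z\to a.p,\qquad b.z\to b.q .
\end{gather*}
The first two dependencies give
\[
  |\im a|\le|\im(a.m_k)|\le|\im m_k|\le|\im(m_k.a)|\le|\im a| .
\]
Thus $m_k$ maps $\im a$ bijectively onto $\im m_k$. (Cardinality cycles of
this kind are familiar from \cite{CKV90} and are also used in \cite{TW14}.)
So each class of $\theta_{m_k}$ contains exactly one element of $\im a$, and
likewise exactly one element of $\im b$. Every class $Z$ of $\theta_z$ is a
union of classes of $\theta_{m_k}$. With the last two dependencies, this shows
that $(Z\cap\im a,\,Z\cap\im b)$ is a ladder.

\item Make each $s_x$ carry ladders to ladders:
\[
  s_x\to\id,\qquad p\to s_x.p,\qquad q\to s_x.q,\qquad m_k\to s_x.m_k .
\]
Now $s_x$ is a permutation of $\Delta$. It maps the finite set of pairs
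$\theta_{m_k}$ injectively into itself, and hence onto itself. Two objects
therefore agree on $m_k$ iff their images under $s_x$ do. It follows that if
$(U,V)$ is a ladder, then so is $(s_x(U),s_x(V))$, and the bijections
$\varphi'_k$ of the latter satisfy
\begin{equation}\label{e:comm}
  \varphi'_k(s_x(d))=s_x(\varphi_k(d))\qquad(d\in U).
\end{equation}

\item Link $s_x$ to $\psi_x$ through the feature $c$:
\[
  m_0\to c,\qquad c\to z,\qquad p,\,c\to m_x.c,\qquad q,\,m_x.c\to s_x.c .
\]
For every ladder $(U,V)$ and all $d,d'\in U$ we then have
\begin{equation}\label{e:link}
  c(d)=c(d')\quad\Longrightarrow\quad
  c(s_x(\psi_x(d)))=c(s_x(\psi_x(d'))).
\end{equation}
Indeed, $d$ and $d'$ agree on $p$ and $c$, hence on $m_x.c$. Since $\varphi_x$
does not change the value of $m_x$, the objects $\varphi_x(d)$ and
$\varphi_x(d')$ agree on $m_x.c$. They also agree on $q$, and hence on
$s_x.c$. Finally, $\varphi_0^{-1}$ does not change the value of $m_0$. So it
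changes neither that of $s_x.m_0$ nor that of $s_x.c$.

\item Add the relators:
\[
  c\to s_r.c\qquad(r\in R).
\]
\end{enumerate}

The first half of the next proof adapts the argument behind Mihailova's
subgroup of a direct product of free groups \cite{Mi58}.

\begin{lemma}\label{l:group}
A word $w\in\Gamma^*$ is finitely trivial iff\/ $\T_G\mf c\to s_w.c$.
\end{lemma}

\begin{proof}
Suppose that $w$ is finitely trivial, and take a finite model of $\T_G$. Let
$\Omega$ be the finite set of triples $(U,V,d)$ in which $(U,V)$ is a ladder
and $d\in U$. Define permutations of $\Omega$ by
\[
  \sigma_x(U,V,d)=(s_x(U),s_x(V),s_x(d)),\qquad
  \tau_x(U,V,d)=(U,V,\psi_x(d)).
\]
We multiply permutations from left to right, and write $\sigma_u$ for the
product of the $\sigma_x$ along a word $u$. By (\ref{e:comm}), $\sigma_x$
commutes with $\tau_y$ for all $x,y\in\Gamma$.

Call two triples equivalent if they have the same ladder and their objects
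agree on $c$. Let $N$ be the set of permutations of $\Omega$ that send
equivalent triples to equivalent triples. It contains the identity and is
closed under products, so by finiteness it is a group. We have
$\tau_x\sigma_x\in N$ by (\ref{e:link}), and $\sigma_r\in N$ for $r\in R$ by
Step~4.

Let $S$ be the group generated by the $\sigma_x$. Since $\tau_x$ commutes with
all of $S$, every $\sigma\in S\cap N$ satisfies
\[
  \sigma_x^{-1}\sigma\sigma_x
  =(\tau_x\sigma_x)^{-1}\sigma(\tau_x\sigma_x)\in S\cap N .
\]
Hence $S\cap N$ is normal in the finite group $S$. The map
$u\mapsto\sigma_u(S\cap N)$ is a homomorphism from $\Gamma^*$ to
$S/(S\cap N)$ that sends $R$ to the identity. As $w$ is finitely trivial,
$\sigma_w\in N$.

Now let $d_1,d_2\in\Delta$ agree on $c$. By Step~1, there is $d'_i\in\im a$
that agrees with $d_i$ on $m_0$. It then agrees with $d_i$ on $c$, on
$s_w.m_0$ and on $s_w.c$. So $d'_1$ and $d'_2$ agree on $c$, hence on $z$, and
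by Step~1 they lie in the first component of a common ladder. Because
$\sigma_w\in N$, they agree on $s_w.c$. Therefore so do $d_1$ and $d_2$.

Conversely, let $u\mapsto\bar u$ be a homomorphism to a finite group $H$ with
identity $e$, such that $\bar r=e$ for all $r\in R$ and $\bar w\ne e$.
Replacing $H$ by $H\times\mathbb Z/3$ if necessary, assume $|H|\ge3$. Let
$\Delta=H\times\{0,1\}$, and call $H\times\{i\}$ \emph{side} $i$. Let $z$ be
constant, and put
\begin{align*}
  a(\gamma,i)&=m_0(\gamma,i)=(\gamma,0), & b(\gamma,i)&=(\gamma,1),\\
  m_x(\gamma,0)&=(\gamma,0), & m_x(\gamma,1)&=(\bar x\gamma,0),\\
  p(\gamma,0)&=(e,0), & p(\gamma,1)&=(\gamma,1),\\
  q(\gamma,0)&=(\gamma,0), & q(\gamma,1)&=(e,1),\\
  s_x(\gamma,i)&=(\gamma\bar x,i), &
  c(\gamma,i)&=\begin{cases}(e,0)&\text{if }\gamma=e,\\
                            (e,1)&\text{otherwise.}\end{cases}
\end{align*}
The dependencies of Step~1 hold because $m_k$ maps each side bijectively onto
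side~$0$, $a$ and $b$ are injective on side~$0$, and $z$, $a.p$ and $b.q$ are
constant. Those of Step~2 hold because $s_x$ permutes each side and commutes
with every $m_k$.

In Step~3, the two unary dependencies are clear. Distinct objects that agree
on $p$ lie on side~$0$, where $m_x.c$ and $c$ coincide. Distinct objects that
agree on $q$ lie on side~$1$, where $m_x.c$ and $s_x.c$ coincide, since
$\bar x\gamma=e$ iff $\gamma\bar x=e$. Step~4 holds because $s_r$ is the
identity.

Finally, choose $\gamma\notin\{e,\bar w^{-1}\}$. The objects $(\gamma,0)$ and
$(\bar w^{-1},0)$ agree on $c$ but not on $s_w.c$. \qed
\end{proof}

It remains to reduce the number of features to two and the number of binary
PFDs to one. This is done by the usual coding of tuples as nested pairs.

\begin{lemma}\label{l:two}
Let $\T$ be a pure terminology of arity at most two over a finite set $F$ of
features. In polynomial time one can construct a set $\T^\sharp$ of unary pure
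PFDs over $\{f,g\}$, and a polynomial-time translation $u\mapsto u^\sharp$ of
paths, such that for all paths $u,v$ over $F$,
\[
  \T\mf u\to v\quad\text{iff}\quad
  \T^\sharp\cup\{f,g\to\id\}\mf u^\sharp\to v^\sharp .
\]
If all members of $\T$ are unary, this also holds without the key
$f,g\to\id$.
\end{lemma}

\begin{proof}
Take the least $h\ge1$ such that $2^{h-1}\ge|F|+|\T|$. Label each
$\alpha\in\{f,g\}^h$ by a path $\lambda(\alpha)$ over $F$, in such a way that
\begin{itemize}
\item each $y\in F$ is the label of some $\alpha_y$, and
\item for each binary $\delta=(u_1,u_2\to u_3)$ in $\T$ there is
  $\beta_\delta\in\{f,g\}^{h-1}$ with $\lambda(\beta_\delta.f)=u_1$ and
  $\lambda(\beta_\delta.g)=u_2$.
\end{itemize}
Let $\hat u$ arise from $u$ by replacing each feature $y$ by
$g.\alpha_y.f^h$. Put $u^\sharp=f^h.\hat u$ and
$t_\delta=f^h.g.\beta_\delta$. For each unary $u_1\to u_2$ in $\T$, the set
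$\T^\sharp$ contains $u_1^\sharp\to u_2^\sharp$. For each binary $\delta$ as
above, it contains
\begin{equation}\label{e:bin}
  u_1^\sharp\to t_\delta.f,\qquad u_2^\sharp\to t_\delta.g,\qquad
  t_\delta\to u_3^\sharp .
\end{equation}

Take a finite model of $\T^\sharp$ and the key that violates
$u^\sharp\to v^\sharp$. On the set $\im f^h$, interpret each $y\in F$ as the
restriction of $\hat y$. A pure PFD holds in this interpretation iff its
translation holds in the given model. The key and (\ref{e:bin}) imply
$u_1^\sharp,u_2^\sharp\to u_3^\sharp$, and this is the only use of the key.
So we have a finite model of $\T$ that violates $u\to v$.

Conversely, take a finite model of $\T$ with domain $\Delta$ that violates
$u\to v$. The new domain is the disjoint union of the \emph{levels}
$\Delta^{2^j}$ for $0\le j\le h$. On a level $j\ge1$, the features $f$ and $g$
return the left and the right half of a tuple. For $d$ on level $0$, let
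$f(d)=d$, and let $g(d)$ be the tuple on level $h$ whose component reached by
$\alpha$ is $\lambda(\alpha)(d)$.

The level of $g(o)$ determines the level of an object $o$, and within each
level $f(o)$ and $g(o)$ determine $o$. So the key holds. The path $f^h$ maps
the new domain onto $\Delta$ and fixes $\Delta$ pointwise. Hence for
$d=f^h(o)$ we have $w^\sharp(o)=w(d)$ for every path $w$ over $F$, and
$t_\delta(o)=(u_1(d),u_2(d))$. Thus $\T^\sharp$ holds and
$u^\sharp\to v^\sharp$ fails. \qed
\end{proof}

The terminology $\T_G$ does not depend on $w$. Taking $\T_0=\T_G^\sharp$, we
obtain the main result from the two lemmas.

\begin{theorem}\label{t:undec}
There is a fixed finite set $\T_0$ of unary pure PFDs over two features $f$
and $g$ such that it is undecidable, given paths $u$ and $v$ over $\{f,g\}$,
whether
\[
  \T_0\cup\{f,g\to\id\}\mf u\to v .
\]
\end{theorem}

Finite countermodels can be enumerated, so the finite consequences of this
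terminology are not recursively enumerable. In particular, no effective proof
system is sound and complete for finite implication of PFDs.

The two kinds of binary dependency in Step~3 serve only to confine a unary
dependency to one component of a ladder. Concept names can do the same.

\begin{corollary}\label{c:horn}
Finite implication of unary pure PFDs is undecidable for a fixed terminology
whose members have the forms $A\dls\forall f.B$ and $A\dls A:u\to v$, where
$A$ and $B$ range over $\top$ and two concept names.
\end{corollary}

\begin{proof}
In $\T_G$, replace all dependencies that mention $p$, $q$ or $z$ by
\begin{gather*}
  \top\dls\forall a.P,\qquad P\dls\forall s_x.P,\qquad
  P\dls P:c\to m_x.c,\\
  \top\dls\forall b.Q,\qquad Q\dls\forall s_x.Q,\qquad
  Q\dls Q:m_x.c\to s_x.c .
\end{gather*}
In the definition of a ladder, replace the conditions on $p$ and $q$ by
$U\subseteq P$ and $V\subseteq Q$. Then $(\im a,\im b)$ is a ladder, each
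$s_x$ carries ladders to ladders, and (\ref{e:comm}) and (\ref{e:link}) hold
as before. So the first half of the proof of Lemma~\ref{l:group} applies. In
the second half, interpret $P$ and $Q$ as sides $0$ and $1$. \qed
\end{proof}

\section{Decidability}\label{s:dec}

We now show that Theorem~\ref{t:undec} cannot be had with unary PFDs alone.
Let $\T$ be a finite set of unary pure PFDs, and let
$\mathcal C=(u_1,\ldots,u_k\to v)$ be any pure PFD. The idea is to replace an
arbitrary finite countermodel by a vector space in which agreement on a path
means agreement on a set of coordinates.

Let $\Sigma$ be the set of all suffixes, including $\id$, of the paths in $\T$
and $\mathcal C$. For a feature $f$ put
$W_f=\{w:f.w\in\Sigma\}\subseteq\Sigma$, and for $S\subseteq W_f$ put
$f.S=\{f.w:w\in S\}$.

\begin{definition}[Certificates]
Let $X$ be a finite set with subsets $X_w$ for $w\in\Sigma$. Call $j\in X$ an
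\emph{$f$-neighbour} of $i\in X$ if $i\in X_w$ implies $j\in X_{f.w}$ for all
$w\in W_f$. The family is a \emph{certificate} if
\begin{enumerate}
\item[\rm(C1)] $X_{\id}=X$, and $X_{u'}\subseteq X_u$ for each $u\to u'$ in
  $\T$;
\item[\rm(C2)] $X_v\not\subseteq X_{u_1}\cup\cdots\cup X_{u_k}$; and
\item[\rm(C3)] for each $f.w\in\Sigma$ there is an injection
  $\mu:X_{f.w}\to X_w$ such that every $j\in X_{f.w}$ is an $f$-neighbour of
  $\mu(j)$.
\end{enumerate}
\end{definition}

One direction uses the classical link between matchings and generic matrices
\cite{Ed67}.

\begin{lemma}\label{l:model}
If a certificate exists, then $\T\not\mf\mathcal C$.
\end{lemma}

\begin{proof}
Let $\mathbb F$ be a finite field with more than $|\Sigma|$ elements. Let
$A_w$ be the space of column vectors in $\mathbb F^X$ supported on $X_w$. For
each feature $f$, form an $X\times X$ matrix $M_f$ whose entry in row $j$ and
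column $i$ is a fresh indeterminate if $j$ is an $f$-neighbour of $i$, and is
$0$ otherwise.

For $w\in W_f$, take $\mu$ as in (C3). The minor with rows $X_{f.w}$ and
columns $\mu(X_{f.w})$ is a nonzero multilinear polynomial. The product of
these minors has degree at most $|\Sigma|$ in each indeterminate, so some
substitution from $\mathbb F$ makes all of them nonzero. Fix such a
substitution. The zero entries give $M_fA_w\subseteq A_{f.w}$, and the nonzero
minors then give $M_fA_w=A_{f.w}$ for all $w\in W_f$.

Let $\Delta$ be the set of row vectors in $\mathbb F^X$, and put $f(d)=dM_f$.
A path $w=f_1.\cdots.f_n\in\Sigma$ acts by the matrix $M_{f_1}\cdots M_{f_n}$,
whose column space is $A_w$ by induction on $n$. Hence two vectors agree on
$w$ iff they have the same coordinates in $X_w$. By (C1), $\T$ holds. By (C2),
the zero vector and a suitable unit vector violate $\mathcal C$. \qed
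\end{proof}

\begin{lemma}\label{l:cert}
If $\T\not\mf\mathcal C$, then a certificate exists.
\end{lemma}

\begin{proof}
Take a finite model of $\T$ that violates $\mathcal C$. For
$S\subseteq\Sigma$, let $\theta_S=\bigvee_{w\in S}\theta_w$ be the least
equivalence relation containing all $\theta_w$ with $w\in S$. Let $L$ be the
set of these relations, let $K=2|L|$, and let $n(\theta)$ be the number of
classes of $\theta$. Define integers $b(\theta)$ for $\theta\in L$, starting
from the coarsest relation, by
\[
  \sum_{\eta\in L,\;\eta\supseteq\theta}b(\eta)=K^{n(\theta)} .
\]
Then
\begin{equation}\label{e:size}
  K^{n(\theta)}/2\le b(\theta)\le K^{n(\theta)},
\end{equation}
because by induction the other terms of the sum are positive and each is at
most $K^{n(\theta)-1}$.

Let $X$ be a disjoint union of sets $B_\theta$ of size $b(\theta)$, for
$\theta\in L$. Let $X_S$ be the union of the $B_\eta$ with
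$\eta\supseteq\theta_S$, and put $X_w=X_{\{w\}}$. Thus
\[
  X_S=\bigcap_{w\in S}X_w,\qquad |X_S|=K^{n(\theta_S)} .
\]
Condition (C1) is immediate. As $\mathcal C$ fails, no $\theta_{u_i}$ is
contained in $\theta_v$. So $B_{\theta_v}\subseteq X_v$ is disjoint from every
$X_{u_i}$, which gives (C2).

For (C3), fix $f.w\in\Sigma$. Write
$f^*\theta=\{(d,d'):(f(d),f(d'))\in\theta\}$, so that
$\theta_{f.w'}=f^*\theta_{w'}$ for every $w'$. The feature $f$ induces an
injection from the classes of $\theta_{f.w}$ to those of $\theta_w$. There are
two cases.

\smallskip\noindent\emph{Case 1: $n(\theta_{f.w})<n(\theta_w)$.}
By (\ref{e:size}) there is an injection $\mu:X_{f.w}\to B_{\theta_w}$, and any
such injection will do. Indeed, suppose that $\mu(j)\in X_{w'}$ with
$w'\in W_f$. Then $\theta_{w'}\subseteq\theta_w$, so
$\theta_{f.w'}\subseteq\theta_{f.w}$ and $j\in X_{f.w}\subseteq X_{f.w'}$.

\smallskip\noindent\emph{Case 2: $n(\theta_{f.w})=n(\theta_w)$.}
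The injection between classes is now a bijection. Hence $f^*$ is an order
isomorphism from the equivalence relations containing $\theta_w$ onto those
containing $\theta_{f.w}$, and it preserves joins and numbers of classes.

Consider sets $S$ with $w\in S\subseteq W_f$. They satisfy
$\theta_{f.S}\subseteq f^*\theta_S$. Call $S$ \emph{exact} if equality holds.
If $S$ is exact then $|X_{f.S}|=|X_S|$, and otherwise
$n(\theta_{f.S})>n(\theta_S)$. A union of exact sets is exact, since $f^*$
preserves joins. We claim that every family $\mathcal S$ of sets $S$ with
$w\in S\subseteq W_f$ satisfies
\begin{equation}\label{e:hall}
  \Bigl|\bigcup_{S\in\mathcal S}X_S\Bigr|\le
  \Bigl|\bigcup_{S\in\mathcal S}X_{f.S}\Bigr| .
\end{equation}

Let $Y$ and $Y'$ be the left and the right union, taken over the exact members
of $\mathcal S$ only. Since $X_S\cap X_{S'}=X_{S\cup S'}$, inclusion and
exclusion gives $|Y|=|Y'|$. This proves (\ref{e:hall}) if $X_S\subseteq Y$ for
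all $S\in\mathcal S$.

Otherwise, among the $S\in\mathcal S$ with $X_S\not\subseteq Y$, choose one
for which $r=n(\theta_S)$ is largest. There are at most $|L|$ distinct sets
$X_{S'}$, so the left side of (\ref{e:hall}) is at most $|Y|+|L|K^r$. The
chosen $S$ is not exact, so $B_{\theta_{f.S}}\subseteq X_{f.S}$ has at least
$K^{r+1}/2=|L|K^r$ elements. It remains to see that $B_{\theta_{f.S}}$ is
disjoint from $Y'$. If it were not, some exact $S'\in\mathcal S$ would satisfy
\[
  f^*\theta_{S'}=\theta_{f.S'}\subseteq\theta_{f.S}\subseteq f^*\theta_S .
\]
Then $\theta_{S'}\subseteq\theta_S$ and $X_S\subseteq X_{S'}\subseteq Y$,
contrary to the choice of $S$. This proves (\ref{e:hall}).

For $i\in X_w$ let $S(i)=\{w'\in W_f:i\in X_{w'}\}$. Then $w\in S(i)$ and
$i\in X_{S(i)}$, and the set of $f$-neighbours of $i$ is
$X_{f.S(i)}\subseteq X_{f.w}$. By (\ref{e:hall}), every subset of $X_w$ has at
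least as many $f$-neighbours as elements. Hall's marriage theorem gives an
injection $X_w\to X_{f.w}$ that sends each element to an $f$-neighbour. The
two sets have the same size, so this is a bijection, and we let $\mu$ be its
inverse. \qed
\end{proof}

As is customary in finite model reasoning (see, e.g., \cite{Ca96}), the
remaining counting problem can be solved by linear programming.

\begin{lemma}\label{l:lp}
The existence of a certificate is decidable in exponential time.
\end{lemma}

\begin{proof}
Call $t\subseteq\Sigma$ a \emph{type} if $\id\in t$, and $u'\in t$ implies
$u\in t$ for each $u\to u'$ in $\T$. Take a variable $x_t\ge0$ for each type.
It counts the elements $i$ with $\{w:i\in X_w\}=t$. For each $f.w\in\Sigma$,
take variables $y^{f.w}_{t,t'}\ge0$ for the pairs of types with $w\in t$ and
$f.(t\cap W_f)\subseteq t'$. They count the elements of type $t'$ that $\mu$
sends to elements of type $t$. A certificate exists iff the system
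\begin{gather*}
  \sum_{t}y^{f.w}_{t,t'}=x_{t'}\quad(f.w\in t'),\qquad
  \sum_{t'}y^{f.w}_{t,t'}\le x_t\quad(w\in t\cap W_f),\\
  \sum\{x_t: v\in t,\ u_1,\ldots,u_k\notin t\}\ge1
\end{gather*}
has an integer solution. Any rational solution can be scaled to an integer
one. The system has size $2^{O(|\Sigma|)}$, and $|\Sigma|$ is linear in the
input. \qed
\end{proof}

For the lower bound we use a standard simulation of alternation by Horn rules
on a tree. The point is that, in finite models, unary PFDs can express the
conjunction in the body of a rule.

\begin{lemma}\label{l:hard}
Finite implication among unary pure PFDs is EXPTIME-hard.
\end{lemma}

\begin{proof}
For paths $u,u'$ and fresh features $a,j$, consider
\begin{equation}\label{e:join}
  u\to j,\qquad u'\to j,\qquad a.u\to u,\qquad j\to a.u' .
\end{equation}
In a finite model these force $\theta_j=\theta_u\vee\theta_{u'}$. The first two
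dependencies give $\theta_u\vee\theta_{u'}\subseteq\theta_j$. The third gives
$\im(a.u)=\im u$, so every class of $\theta_u\vee\theta_{u'}$ meets $\im a$.
Objects in different classes disagree on $u'$. The number of classes is
therefore at most $|\im(a.u')|\le|\im j|$, and equality of the two relations
follows.

Fix an alternating polynomial-space Turing machine for an EXPTIME-complete
language \cite{CKS81}. We may assume that every branch halts and that every
non-halting configuration has two successors. On a given input, configurations
are strings of a fixed polynomial length in which one symbol carries the state.
Symbol $i$ of successor $\ell\in\{1,2\}$ is a function $\nu_\ell$ of symbols
$i-1$, $i$ and $i+1$, with the obvious change at the ends of the tape.

Take features $s_1$ and $s_2$. Take further features, called \emph{atoms}:
$\start$, $\acc$, and $[i,\gamma]$ for each position $i$ and symbol $\gamma$.
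We have a rule $\start\Rightarrow[i,\gamma]$ whenever $\gamma$ is symbol $i$
of the initial configuration. For each atom $h=[i',\delta]$ in which $\delta$
carries a state, we have the following rules, according to that state:
\[
\begin{array}{r@{\;\Rightarrow\;}l@{\qquad}l}
  h,[i-1,\alpha],[i,\beta],[i+1,\gamma] &
     s_\ell.[i,\nu_\ell(\alpha,\beta,\gamma)] & \text{(non-halting)},\\
  h & \acc & \text{(accepting)},\\
  h,\ s_\ell.\acc & \acc & \text{(existential)},\\
  h,\ s_1.\acc,\ s_2.\acc & \acc & \text{(universal)}.
\end{array}
\]
The terminology contains $s_1\to\id$ and $s_2\to\id$. For each rule
$w_1,\ldots,w_m\Rightarrow t$, it contains $m-1$ copies of (\ref{e:join}) that
define a path $j$ with $\theta_j=\bigvee_i\theta_{w_i}$, and the PFD $t\to j$.
Its size is polynomial. We claim that it finitely implies $\acc\to\start$ iff
the input is accepted.

In a finite model, every path $\pi$ over $\{s_1,s_2\}$ is a permutation. So
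$\theta_{\pi.t}\subseteq\bigvee_i\theta_{\pi.w_i}$ for each rule. The set
$\{w:\theta_w\subseteq\theta_{\start}\}$ therefore contains $\start$ and is
closed under the rules prefixed by any $\pi$. By induction down the
computation tree, it contains $\pi.[i,\gamma]$ whenever the configuration at
node $\pi$ has $\gamma$ in position $i$. By induction up the tree, it contains
$\pi.\acc$ for every accepting node $\pi$. If the input is accepted, then
$\acc\to\start$ holds.

Suppose that the input is rejected. Let $X$ be the finite set of nodes of the
computation tree, and extend its two child maps to permutations
$\rho_1,\rho_2$ of $X$. For an atom $y$, let $X_y$ be the set of nodes at which
$y$ is true, where $\start$ is true only at the root. Put
$X_{s_\ell.y}=\rho_\ell^{-1}(X_y)$. Every rule satisfies
$\bigcap_iX_{w_i}\subseteq X_t$, because the rules that mention $s_\ell$ apply
only at inner nodes.

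Let the objects be the subsets $D\subseteq X$. Put $s_\ell(D)=\rho_\ell(D)$,
and $y(D)=D\cap X_y$ for atoms $y$. In each copy of (\ref{e:join}), put
$X_j=X_u\cap X_{u'}$, $j(D)=D\cap X_j$ and $a(D)=D\cap X_u$. For each path $w$
for which $X_w$ has been defined, $D$ and $D'$ agree on $w$ iff
$D\cap X_w=D'\cap X_w$. Moreover, $\theta_{a.u}=\theta_u$ and
$\theta_{a.u'}=\theta_j$. So all the PFDs hold. The empty set and the singleton
of the root agree on $\acc$ but not on $\start$. \qed
\end{proof}

Lemmas~\ref{l:model}--\ref{l:hard}, with the last statement of
Lemma~\ref{l:two}, give the second result.

\begin{theorem}\label{t:dec}
Given a finite set $\T$ of unary pure PFDs and a pure PFD $\mathcal C$ of any
arity, deciding whether $\T\mf\mathcal C$ is EXPTIME-complete. The lower bound
holds for two features and unary $\mathcal C$.
\end{theorem}

Over a single feature, a pure PFD is equivalent to the unary one that keeps
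only the shortest path on its left-hand side. The two theorems therefore
settle every bound on arity and on the number of features.

\begin{corollary}\label{c:class}
Let $k,m\ge1$. Finite implication for pure PFDs of arity at most $k$ over $m$
features is decidable iff $k=1$ or $m=1$.
\end{corollary}

\end{document}
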